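\documentclass{siamltex}
\usepackage{amsfonts,amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\tr}{{\rm tr}}

\title{Clustering of optimally positioned electrodes in electrical impedance tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In electrical impedance tomography, the electrodes can be positioned by minimizing the trace or the determinant of the posterior covariance for the linearized complete electrode model. Hyv\"onen, Sepp\"anen and Staboulis, who introduced this approach, added a small penalty that keeps the electrodes apart. This work asks what the two criteria prefer without the penalty. We retain their forward model, current patterns and noise model, and divide a fixed total electrode length among $M$ electrodes on a smooth simply connected planar domain. If the prior is regular and nondegenerate at the boundary and $M$ is large, then every optimal configuration consists of blocks of touching electrodes, and the number of blocks is bounded independently of $M$. Equidistant electrodes are not even locally optimal, including on a disk with a rotation invariant prior. For priors confined to an interior inclusion, the optimal electrodes fill finitely many arcs in the limit. By contrast, any fixed positive penalty weight makes the minimizers asymptotically equidistant, regardless of the prior.
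\end{abstract}

\begin{keywords}
Electrical impedance tomography, complete electrode model, optimal experiment design, sensor clustering, symmetry breaking, bang-bang property
\end{keywords}

\begin{AMS}
35R30, 62K05, 62F15, 49K20
\end{AMS}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{CLUSTERING OF OPTIMAL ELECTRODES IN EIT}{CLUSTERING OF OPTIMAL ELECTRODES IN EIT}

\section{Introduction}
\label{sec:intro}
In {\em electrical impedance tomography} (EIT), currents are fed into a body through electrodes on its surface, and the conductivity inside is estimated from the voltages on the same electrodes \cite{Borcea02}. Since the problem is severely illposed, it matters where the electrodes are. The customary choice is to spread them evenly.

Hyv\"onen, Sepp\"anen and Staboulis \cite{HSS14} proposed to select the positions by Bayesian A- or D-optimality for the linearized {\em complete electrode model} (CEM) \cite{Cheng89,Somersalo92}. The approach has been extended to head imaging in \cite{HJMV24}; other numerical methods for placing electrodes can be found in \cite{Karimi21,Smyl20}. On the theoretical side, conformal images of equidistant points are known to be well suited for approximating continuum data \cite{Garde21}. The cost functional of \cite{HSS14} contains, besides the design criterion, the term
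\begin{equation}
\label{eq:penalty}
\alpha \sum_{m=1}^M \frac{1}{g_m},
\end{equation}
where $g_1,\dots,g_M$ are the distances between consecutive electrodes. It is reported in \cite{HSS14} that this term had little qualitative effect in most of the experiments, which used at most twelve electrodes.

In the present paper, we ask whether optimal electrodes stay apart by themselves when there are many of them. We fix the total length of the electrodes and the relative noise level, and let $M$ grow. The answer is negative for both criteria, for every smooth simply connected planar domain and for every positive relative noise level:
\begin{itemize}
\item[(i)] If the prior is regular near the boundary and has positive variance on it, every optimal configuration consists of a {\em bounded} number of blocks of electrodes in exact contact (Theorem~\ref{thm:main}). If insulating margins are prescribed around the electrodes, then the margins touch.
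\item[(ii)] For such priors, even a local minimizer has only $o(M)$ gaps (Theorem~\ref{thm:local}).
\item[(iii)] If the conductivity is unknown only in an interior inclusion, optimal electrodes fill a finite union of arcs in the limit (Theorem~\ref{thm:limit}).
\item[(iv)] The penalty \eqref{eq:penalty} is negligible if $\alpha M^2\to0$ and overrides the prior if $\alpha M^2\to\infty$. In the latter case the criterion stays a fixed amount above its minimum (Corollary~\ref{cor:penalty}).
\end{itemize}

Clustering of sensors is a familiar phenomenon in optimal design. Daon \cite{Daon20} studied it for linear Bayesian inverse problems, Fedorov \cite{Fedorov89} treated designs with bounded density, following Wynn, and Privat, Tr\'elat and Zuazua \cite{PTZ15} used analyticity to obtain optimal observation sets with finitely many components. In those problems the information is {\em linear} in the design measure, and the relaxed problem is convex. Hence the uniform design is optimal whenever the problem is invariant under the rotations of a circle. In EIT each electrode is both a source and a receiver, so the information is a sum over {\em pairs}. We show that this makes the electrodes attract one another, even if no part of the boundary is better than any other. To our knowledge, no such structure theorem has been proved for optimal electrode positions.

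Excluding intermediate densities by a second variation is an idea from bilinear optimal control, where it was developed by Mazari, Nadin and Privat \cite{MNP22}; see also \cite{MP21}. We use it, together with analyticity as in \cite{PTZ15}, for the limit problem. Statement (i) concerns finite $M$ and requires other arguments. These include a comparison of the CEM with a simpler electrode model (cf.~\cite{Hanke11}) that remains accurate when the electrodes touch and the unknown reaches the boundary.

The text proceeds as follows. Section~\ref{sec:CEM} contains the estimates for the CEM, and Section~\ref{sec:Bayes} introduces the design criteria. Finitely many electrodes are treated in Section~\ref{sec:cluster} and the limit problem in Section~\ref{sec:limit}. Section~\ref{sec:conc} discusses the scope of the results.

\section{Complete electrode model}
\label{sec:CEM}
We first write the CEM as an equation on the boundary. We then estimate its linearization and the effect of moving electrodes.

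\subsection{Forward problem}
Let $\Omega\subset\R^2$ be a bounded simply connected domain with a $C^\infty$ boundary, which we identify with $\T=\R/L\mathbb{Z}$ by arc length. For $x,y\in\T$, the difference $x-y$ is taken in $(-L/2,L/2]$, and $d=|x-y|$.

Fix $\ell\in(0,L)$, $\omega\in(0,1]$ and a contact impedance $z>0$, and put $h=\ell/M$. A {\em configuration} is a tuple $X=(x_1,\dots,x_M)\in\T^M$ with $|x_m-x_n|\ge h$ for $m\ne n$. The open arc of length $h$ centered at $x_m$ is its {\em cell}, and the concentric arc of length $\omega h$ is the electrode $E_m$. We write $E=\bigcup E_m$. The case $\omega=1$ corresponds to \cite{HSS14}, while $\omega<1$ gives each electrode an insulating margin. The components of the union of the closed cells are called {\em blocks}, and the components of its complement {\em gaps}. The indicator function of this union is denoted by $\chi=\chi_X$.

Throughout, $M$ is assumed to be sufficiently large. The constants $c,C>0$, and those in $O(\cdot)$, may depend on the fixed data but never on $M$ or $X$.

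Let $\R^M_\diamond$ be the space of vectors with zero sum. For a current pattern $I\in\R^M_\diamond$, the potential $u$, its boundary current density $f$ and the electrode potentials $U\in\R^M_\diamond$ satisfy
\[
\nabla\cdot\sigma\nabla u=0\ \text{ in }\Omega,\qquad f=0\ \text{ off }E,\qquad u+zf=U_m\ \text{ on }E_m,\qquad \int_{E_m}f\dd x=I_m .
\]
The variational proof of unique solvability \cite{Somersalo92} also applies to touching electrodes, which keep their separate potentials.

Let $\Phi$ map $\Omega$ conformally onto the unit disk. It extends to a smooth diffeomorphism of the closures \cite[Chapter~3]{Pommerenke92}. Set
\[
N_x=-\frac1\pi\log|\Phi-\Phi(x)|,\qquad \Lambda(x,y)=N_x(y),\qquad x,y\in\T .
\]
Kernels and their integral operators are denoted by the same symbols, and $(\cdot,\cdot)$ is the integral pairing on $\T$. Fourier series in the disk show that $\Lambda$ is positive semidefinite and bounded from $L^2(\T)$ to $H^1(\T)$, and that $u=\int N_xf(x)\dd x$ up to a constant when $\sigma\equiv1$.

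Let $\delta_x$ be the indicator function of the arc of length $\omega h$ centered at $x$, divided by $\omega h$, and write $\delta_m=\delta_{x_m}$. Let $Q$ be the orthogonal projection in $L^2(\T)$ onto the functions that vanish off $E$ and have zero mean on each electrode. For $\sigma\equiv1$ the condition on the electrodes reads $Q(\Lambda f+zf)=0$. Therefore $f=\sum I_mf_m$, where
\begin{equation}
\label{eq:fm}
f_m=\delta_m+q_m,\qquad zq_m=-Q\Lambda f_m .
\end{equation}
Equivalently, $q_m=-RQ\Lambda\delta_m$ with $R=(z+Q\Lambda Q)^{-1}$, and $\|R\|\le1/z$.

\subsection{Linearization of the forward model}
We take the prior
\[
\sigma=1+\sum_j\xi_j\phi_j,
\]
where the $\xi_j$ are independent standard Gaussian variables and $\phi=(\phi_j)$ is a bounded measurable map from $\overline\Omega$ to the space $\Hcal$ of square summable sequences. Thus $\langle\phi(\zeta),\phi(\zeta')\rangle$ is the prior covariance function. One of the following is always assumed.
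\begin{itemize}
\item[(P1)] $\phi$ is $C^2$ in a neighborhood of $\partial\Omega$ in $\overline\Omega$ and has no zeros on $\partial\Omega$.
\item[(P2)] For a Lipschitz domain $\Omega'\Subset\Omega$, the restriction of $\phi$ to $\overline{\Omega'}$ is continuous and has no zeros, and $\phi=0$ elsewhere.
\end{itemize}
The Gaussian smoothness prior of \cite{HSS14} satisfies (P1), also if an interior inclusion is given an independent prior with a different variance. Setting the variance outside the inclusion to zero leads to (P2).

Define the $\Hcal$-valued symmetric kernel and matrices
\[
K(x,y)=\int_\Omega\phi\,\nabla N_x\cdot\nabla N_y\dd\zeta,\qquad G_{mn}=(f_m,Kf_n),\qquad D=\Pi G\Pi,
\]
where $\Pi$ is the orthogonal projection onto $\R^M_\diamond$. The derivative of $U$ in a direction $\kappa$ satisfies $\tilde I\cdot U'=-\int_\Omega\kappa\nabla u\cdot\nabla\tilde u$, where $\tilde u$ corresponds to $\tilde I$; see, e.g., \cite{HJMV24}. Hence the linearized change of $U_m$ is $-\langle\xi,(DI)_m\rangle$. We use the weights
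\[
\lambda(x,y)=\log\frac{4L}{d},\qquad \lambda_h(x,y)=\log\frac{4L}{h+d}.
\]

\begin{lemma}
\label{lem:kernel}
The kernel $K$ is $C^2$ off the diagonal, and
\begin{gather}
K=\frac{\phi(x)}{\pi}\lambda+O(1),\quad
\partial_xK=-\frac{\phi(x)}{\pi(x-y)}+O(\lambda),\quad
\partial_x^2K=\frac{\phi(x)}{\pi d^2}+O(d^{-1}),\label{eq:Ka}\\
(\partial_x+\partial_y)^jK=O(\lambda),\qquad j=1,2.\label{eq:Kb}
\end{gather}
Moreover, $K:L^2(\T)\to H^1(\T;\Hcal)$ is bounded. The same holds for $\Lambda$, with $\phi$ replaced by $1$.
\end{lemma}

\begin{proof}
Suppose first that $\Omega$ is the unit disk and $\Phi$ the identity, and write $K_g$ for the kernel with $g$ in place of $\phi$. A Fourier expansion gives $K_1=\Lambda$, for which the claims are explicit. We have
\[
|\partial_x^j\nabla N_x(\zeta)|\le C|\zeta-{\rm e}^{{\rm i}x}|^{-1-j}.
\]
Thus $|K_g|\le C\lambda\sup|g|$, and $K_g$ is smooth if $g$ vanishes near the boundary. We may therefore assume that $\phi$ is $C^2$ on the closed disk. Rotation invariance gives
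\begin{equation}
\label{eq:rot}
(\partial_x+\partial_y)K_g=K_{\partial_\theta g},
\end{equation}
where $\partial_\theta$ is the angular derivative. This proves \eqref{eq:Kb}.

To prove \eqref{eq:Ka} at $(x_0,y_0)$, put $\zeta_0={\rm e}^{{\rm i}x_0}$ and use a smooth cutoff to split $\phi-\phi(\zeta_0)=g_1+g_2$, where $g_1$ is supported in $|\zeta-\zeta_0|\le d/4$ and $g_2$ in $|\zeta-\zeta_0|\ge d/8$. The kernel $K_{g_2}$ can be differentiated in $x$ under the integral sign, and
\[
|\partial_x^jK_{g_2}|\le C\int_{\Omega\cap\{|\zeta-\zeta_0|>d/8\}}|\zeta-\zeta_0|^{-j}\,|\zeta-{\rm e}^{{\rm i}y_0}|^{-1}\dd\zeta .
\]
For $j=0,1,2$ this is $O(1)$, $O(\lambda)$ and $O(d^{-1})$, respectively. The kernel $K_{g_1}$ can be differentiated in $y$ under the integral sign. Writing $\partial_x=(\partial_x+\partial_y)-\partial_y$ and using \eqref{eq:rot} and $|\partial_\theta^ig_1|\le Cd^{1-i}$, we get $\partial_x^jK_{g_1}=O(d^{1-j})$. This proves \eqref{eq:Ka}, and the same formulas give the $C^2$ regularity. Applied to the $C^1$ function $\partial_\theta\phi$, the argument also gives $\partial_x(\partial_x+\partial_y)K=O(d^{-1})$.

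For general $\Omega$, conformal invariance yields $K(x,y)=\tilde K(\theta(x),\theta(y))$, where $\tilde K$ is the disk kernel of $\phi\circ\Phi^{-1}$ and ${\rm e}^{{\rm i}\theta(x)}=\Phi(x)$. This change of variables preserves \eqref{eq:Ka}. Furthermore,
\[
\partial_x+\partial_y=\theta'(y)(\partial_1+\partial_2)+(\theta'(x)-\theta'(y))\,\partial_1 .
\]
In this operator and in its square, each separate factor $\partial_1$ comes with a coefficient $O(d)$, and so \eqref{eq:Kb} follows from the estimates for $\tilde K$.

Finally, $K(x,y)-\Lambda(x,y)\phi(y)$ is continuous in $x$ because $(\phi-\phi(y))\nabla N_y$ is bounded. Its $x$-derivative is $O(\lambda)$, hence square integrable. The mapping property of $K$ thus follows from that of $\Lambda$.
\end{proof}

Averaging these estimates shows that $k(x,y)=(\delta_x,K\delta_y)$ satisfies
\begin{equation}
\label{eq:k1}
k=\pi^{-1}\phi(x)\lambda_h+O(1),\qquad(\partial_x+\partial_y)k=O(\lambda_h).
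\end{equation}
For $d\ge h$ we have $\partial_xk=O(d^{-1})$. More precisely, for $h\le d\le L/4$ there is a scalar $\Xi(x,y)\in[c,C]$ such that
\begin{equation}
\label{eq:k2}
(x-y)\,\partial_xk(x,y)=-\Xi(x,y)\phi(x)+O(d\lambda_h).
\end{equation}

Put $r_m(x)=h/(h+|x-x_m|)$ and $w_m=\delta_m+r_m$. Since the centers are $h$-separated,
\begin{equation}
\label{eq:sums}
\frac1M\sum_m r_m+\int r_n\le Ch|\log h|,\qquad \frac1M\sum_mw_m+\int w_n\le C .
\end{equation}
For each fixed $j>1$, we also have $\|r_n\|_{L^j}\le Ch^{1/j}$ and $M^{-1}\sum_m\lambda_h(x,x_m)^j\le C$. These bounds will often be used without comment. We compare $G$ with the matrix $G^0_{mn}=k(x_m,x_n)$ and write $Z=G-G^0$.

\begin{lemma}
\label{lem:q}
On any arc of length $h$ containing a point $x$, the oscillations of $\Lambda f_m$ and $Kf_m$ are at most $Cr_m(x)$. The functions $q_m$ and $\tilde q_m=RQKf_m$ are bounded pointwise by $Cr_m$. Moreover,
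\begin{gather}
|Z_{mn}|\le Ch\min\{1,|\log h|\,r_m(x_n)\},\label{eq:Z}\\
D_{mn}=\pi^{-1}\phi(x_m)\lambda_h(x_m,x_n)+O(1).\label{eq:D}
\end{gather}
\end{lemma}

\begin{proof}
The oscillation bound holds for $K\delta_m$ and $\Lambda\delta_m$: use the first estimate of \eqref{eq:Ka} if $|x-x_m|\le3h$ and the second one otherwise. Hence $\|q_m\|_{L^2}\le Ch^{1/2}$. By the $H^1$ bound, the oscillations of $Kq_m$ and $\Lambda q_m$ on arcs of length $h$ are at most $Ch\le Cr_m$. This proves the first claim, and \eqref{eq:fm} gives $|q_m|\le Cr_m$. The same argument applies to $z\tilde q_m=QKf_m-Q\Lambda\tilde q_m$.

Next, $Z_{mn}=(q_m,QKf_n)+(q_n,QK\delta_m)$ is bounded by $C\int r_mr_n$, which gives \eqref{eq:Z}. The row means of $G$ are therefore bounded, and \eqref{eq:D} follows from \eqref{eq:k1}.
\end{proof}

\subsection{Moving the electrodes}
Two kinds of moves are needed. A {\em relocation} moves a single center $x_j=p$ to a point $p'$ whose cell lies in a gap. Primes indicate the quantities of the new configuration.

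\begin{lemma}
\label{lem:reloc}
For a relocation, put $\varrho_m=r_m(p)+r_m(p')$. Then
\[
|Z'_{mn}-Z_{mn}|\le Ch|\log h|\,\varrho_m\varrho_n .
\]
\end{lemma}

\begin{proof}
If $m=j$ or $n=j$, this follows from \eqref{eq:Z}, since $\varrho_j\ge1$. Otherwise,
\[
Z'_{mn}-Z_{mn}=(q'_m-q_m,Kf'_n)+(q'_n-q_n,Kf_m),
\]
and \eqref{eq:fm} gives
\[
z(q_m'-q_m)=-(Q'-Q)\Lambda f_m-Q'\Lambda(q'_m-q_m).
\]
The first term on the right is supported on the old and the new electrode, has zero mean on both, and is bounded by $C\varrho_m$. The Poincar\'e inequality gives $\|Q'\Lambda\|\le Ch$. Consequently $\|q_m'-q_m\|_{L^2}\le Ch^{1/2}\varrho_m$, and the second term has $L^2$ norm at most $Ch^{3/2}\varrho_m$. By the oscillation bound of Lemma~\ref{lem:q},
\[
|(q'_m-q_m,Kf'_n)|\le Ch\varrho_m\varrho_n+Ch^{3/2}\varrho_m\|r_n\|_{L^2}\le Ch\varrho_m\varrho_n,
\]
because $\varrho_n\ge ch$. The other pairing is estimated in the same way.
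\end{proof}

A {\em slide} replaces $x_m$ by $x_m+t$ for all $m$ in an index set $\Bcal$. Suppose that the cells of $\Bcal$ have positive distance from the other cells. Let $v$ be the indicator function of $\bigcup_{m\in\Bcal}E_m$, and define
\[
\Sigma=\{(x,y)\in E\times E:\ v(x)\ne v(y)\},\qquad A_j=1_{E\times E}\,\lambda+1_\Sigma\, d^{-j},\quad j=1,2.
\]
After translating the electrodes back to their original positions, $Q$ and $\delta_m$ are independent of $t$, whereas $K$ becomes the kernel $K(x+tv(x),y+tv(y))$ on $E\times E$, and likewise for $\Lambda$. By Lemma~\ref{lem:kernel}, these kernels are $C^2$ in $t$ with values in $L^2(E\times E)$, and their $j$th derivatives at $t=0$ are bounded by $CA_j$. Dots denote such derivatives.

\begin{lemma}
\label{lem:slide}
Put $s_m=\|A_1w_m\|_{L^2}$. For $j=1,2$ and at $t=0$,
\[
\big|\partial_t^jG_{mn}-(\delta_m,\partial_t^jK\,\delta_n)\big|\le C(r_m,A_jw_n)+C(w_m,A_jr_n)+C(j-1)s_ms_n .
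\]
\end{lemma}

\begin{proof}
Differentiating \eqref{eq:fm} gives $\dot q_m=-RQ\dot\Lambda f_m$ and $\ddot q_m=-RQ(\ddot\Lambda f_m+2\dot\Lambda\dot q_m)$. In particular, $\|\dot q_m\|_{L^2}\le Cs_m$. It follows that
\begin{align*}
\dot G_{mn}&=(f_m,\dot Kf_n)-(f_m,\dot\Lambda\tilde q_n)-(\tilde q_m,\dot\Lambda f_n),\\
\ddot G_{mn}&=(f_m,\ddot Kf_n)-(f_m,\ddot\Lambda\tilde q_n)-(\tilde q_m,\ddot\Lambda f_n)\\
&\quad+2(\dot q_m,\dot Kf_n-\dot\Lambda\tilde q_n)+2(\dot q_n,\dot Kf_m-\dot\Lambda\tilde q_m)+2(\dot q_m,K\dot q_n).
\end{align*}
The pointwise bounds of Lemma~\ref{lem:q} now give the claim, the last line being $O(s_ms_n)$.
\end{proof}

\section{Bayesian design criteria}
\label{sec:Bayes}
We treat two sets of current patterns at once, distinguished by a parameter $\vartheta$. For $\vartheta=1$ they are those of \cite{HSS14}: a unit current enters through the {\em feeding electrode} $E_1$ and leaves through each of the others in turn. For $\vartheta=0$ they form an orthonormal basis of $\R^M_\diamond$. All measured potentials carry independent Gaussian noise with standard deviation $\varepsilon$, and we assume that
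\begin{equation}
\label{eq:tau}
\tau_M:=M^2/\varepsilon^2\to\tau\in(0,\infty).
\end{equation}
This is the scaling produced by the noise model of \cite{HSS14}. There, $\varepsilon$ is a fixed multiple $\varepsilon_{\rm rel}$ of the largest difference between the electrode potentials for the prior mean and an initial configuration. Averaging $u+zf=U_m$ over $E_m$ gives $U=zI/(\omega h)+O(|\log h|)$ for those patterns. Hence \eqref{eq:tau} holds with $\tau=(\omega\ell/(2z\varepsilon_{\rm rel}))^2$.

For $\Hcal$-valued matrices, define
\[
\hat Y_{mn}=(\Pi Y\Pi)_{mn}-\vartheta(\Pi Y\Pi)_{m1},\qquad [Y,Y']=\frac1{M^2}\sum_{m,n}\hat Y_{mn}\otimes\hat Y'_{mn}.
\]
In the linearized model, the posterior covariance of $\xi$ is $(1+F)^{-1}$ with $F=\tau_M[G,G]$. From now on, $\|\cdot\|$ denotes the trace norm for operators on $\Hcal$. By \eqref{eq:D}, $\|F\|\le C$. The A- and D-optimality criteria are (cf.~\cite{AGG16,HSS14})
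\[
\Psi(F)=\int_\Omega\langle(1+F)^{-1}\phi,\phi\rangle\dd\zeta\qquad\text{and}\qquad\Psi(F)=-\log\det(1+F).
\]
We write $\psi(X)=\Psi(F)$ for either one. Translating the electrodes to fixed positions, as above, shows that $\psi$ is continuous on the compact set of configurations, so minimizers exist.

The derivative of $\Psi$ at $F$ is $-\tr(S\,\cdot\,)$, where $S=\int_\Omega((1+F)^{-1}\phi)^{\otimes2}\dd\zeta$ or $S=(1+F)^{-1}$, respectively. The operators $S$ are positive semidefinite and uniformly bounded. The second derivative of $\Psi$ is uniformly bounded on the positive semidefinite operators, whence
\begin{equation}
\label{eq:taylor}
\Psi(F')-\Psi(F)\le-\tr\big(S(F'-F)\big)+C\|F'-F\|^2 .
\end{equation}
With $|a|_S^2=\langle Sa,a\rangle$, we have
\begin{equation}
\label{eq:pos}
|\phi(x)|_S\ge c\qquad\text{on $\partial\Omega$ under (P1), and on $\overline{\Omega'}$ under (P2).}
\end{equation}
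Indeed, $\langle(1+F)^{-1}\phi(x),\phi(\zeta)\rangle\ge c$ for $\zeta=x$, and by continuity also for all $\zeta$ in a relative neighborhood of $x$ of fixed radius.

Under (P1), the formulas \eqref{eq:k1}, \eqref{eq:k2} and \eqref{eq:pos} show that nearby electrodes attract: for each $C_1$ there is $c_0>0$ such that
\begin{equation}
\label{eq:attract}
-(x-y)\,\langle S\,\partial_xk(x,y),a\rangle\ge c\qquad\text{if }\ h\le d\le c_0\ \text{ and }\ |a-k(x,y)|\le C_1 .
\end{equation}
Indeed, the left-hand side is at least $c\lambda_h-C$.

\subsection{Reduction to a pair interaction}
Let $F^0=\tau_M[G^0,G^0]$. Given $\eta>0$, we call a point or a gap {\em $\eta$-remote} if its distance from $x_1$ is at least $\eta$. For $\vartheta=0$ there is no feeding electrode, and all points and gaps count as $\eta$-remote.

\begin{lemma}
\label{lem:F0}
We have $\|F-F^0\|\le Ch$. For a relocation between $\eta$-remote points,
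\[
\|(F-F^0)(X')-(F-F^0)(X)\|\le C_\eta h^2 .
\]
\end{lemma}

\begin{proof}
Let $|Y|_\infty=\max|Y_{mn}|$ and $|Y|_1=M^{-2}\sum_{m,n}|Y_{mn}|+\vartheta M^{-1}\sum_m|Y_{m1}|$. Both $\|[Y,Y']\|$ and $\|[Y',Y]\|$ are at most $C|Y|_1|Y'|_\infty$. Since
\[
F-F^0=\tau_M\big([Z,G]+[G^0,Z]\big),\qquad |Z|_\infty\le Ch,\qquad |G|_1+|G^0|_1\le C,
\]
the first claim follows. For the second, Lemma~\ref{lem:reloc} and $\vartheta\varrho_1\le Ch$ give $|Z'-Z|_1\le Ch^3|\log h|^3$, and this difference is paired with matrices whose entries are $O(|\log h|)$. Only one row and one column of $G^0$ change. Hence the changes of $G^0$ and $G$ are $O(h)$ in $|\cdot|_1$, and they are paired with $Z$.
\end{proof}

For a probability measure $\mu$, write $k(\mu,y)=\int k(x,y)\dd\mu(x)$, and similarly for other kernels and arguments. Put $b=k(\mu,\cdot)$ and
\begin{equation}
\label{eq:a}
a(x,y)=k(x,y)-\beta(x)-b(y),\qquad
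\beta(x)=\begin{cases}b(x)-k(\mu,\mu),&\vartheta=0,\\ k(x,x_1)-b(x_1),&\vartheta=1.\end{cases}
\end{equation}
Then $a(\mu,\cdot)=0$. Moreover, $a$ is symmetric if $\vartheta=0$, and $a(\cdot,x_1)=0$ if $\vartheta=1$. Define
\[
\Fcal_k(\mu,x_1)=\iint a^{\otimes2}\dd\mu\dd\mu .
\]
If $\mu$ is the uniform measure on the points of $X$, then $F^0=\tau_M\Fcal_k(\mu,x_1)$. For another probability measure $\mu'=\mu+\nu$, the kernel \eqref{eq:a} is obtained by centering $a$ with respect to $\mu'$, in both variables if $\vartheta=0$ and in the first if $\vartheta=1$. By orthogonality,
\begin{equation}
\label{eq:center}
\Fcal_k(\mu',x_1)=\iint a^{\otimes2}\dd\mu'\dd\mu'-(2-\vartheta)\int a(\nu,y)^{\otimes2}\dd\mu'(y)+(1-\vartheta)\,a(\nu,\nu)^{\otimes2}.
\end{equation}

\section{Clustering of the optimal electrodes}
\label{sec:cluster}
In this section we assume (P1). Slides are used to exclude gaps that are too short to hold an electrode. Relocations then show that all blocks and gaps are of macroscopic size.

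\subsection{Local minimizers}
Since $D$ has zero row and column sums,
\begin{equation}
\label{eq:T}
T(Y):=\tr(S[Y,G])=\frac1{M^2}\sum_{m,n}\langle SY_{mn},D_{mn}-\vartheta D_{m1}\rangle+\frac\vartheta M\sum_m\langle SY_{m1},D_{m1}\rangle .
\end{equation}
As $\tr(S[\dot G,\dot G])\ge0$, every slide satisfies
\begin{equation}
\label{eq:psidot}
\dot\psi=-2\tau_MT(\dot G),\qquad\ddot\psi\le-2\tau_MT(\ddot G)+C\|\dot F\|^2 .
\end{equation}

\begin{proposition}
\label{prop:slide}
Fix $\eta>0$. Suppose that $X$ has two $\eta$-remote gaps, one of which has length at most $h/\eta$. If $M$ is large, the slide of the electrodes between these gaps satisfies $\ddot\psi\le-c_\eta\log M$. In particular, $X$ is not a local minimizer.
\end{proposition}

\begin{proof}
Put $J_0=1+\iint_\Sigma d^{-2}$ and $J=\iint_\Sigma\lambda_hd^{-2}$. If $\vartheta=1$ and $(x,y)\in\Sigma$, then either $d\ge\eta/2$ or both points are $\eta/2$-remote. Therefore, for both values of $\vartheta$,
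\begin{equation}
\label{eq:J0}
\iint(A_1^2+A_2)(x,y)\,\big(1+\vartheta\lambda(x,x_1)\big)\big(1+\vartheta w_1(y)\big)\dd x\dd y\le CJ_0 .
\end{equation}
Lemma~\ref{lem:slide} and the Schwarz inequality give
\[
|\dot G_{mn}|^2\le C\iint A_1(x,y)^2w_m(x)w_n(y),\qquad s_n^2\le C\iint A_1(x,y)^2w_n(y).
\]
By \eqref{eq:sums}, \eqref{eq:J0} and the Schwarz inequality in the sum defining $[\dot G,G]$, we obtain
\begin{equation}
\label{eq:Fdot}
\|\dot F\|^2+\frac1M\sum_ns_n^2+\vartheta s_1^2\le CJ_0 .
\end{equation}

Now insert Lemma~\ref{lem:slide} in $T(\ddot G)$. The terms containing $s_ms_n$ are $O(J_0)$ by \eqref{eq:Fdot} and the Schwarz inequality. All remaining terms with the factor $\vartheta$ are $O(J_0)$ by \eqref{eq:J0}, because $M^{-1}\sum_m|D_{m1}|w_m(x)\le C\lambda(x,x_1)$. The other error terms are $O(h|\log h|^2J_0)$ by \eqref{eq:sums}. What is left is
\[
\frac1{(\omega\ell)^2}\sum_{m,n}\int_{E_m}\int_{E_n}\langle S\ddot K(x,y),D_{mn}\rangle\dd y\dd x .
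\]
Off $\Sigma$ the integrand is $O(\lambda^2)$. On $\Sigma$ we have $\ddot K=\phi(x)/(\pi d^2)+O(d^{-1})$, so the integrand is at least $(c\lambda_h-C)d^{-2}$ by \eqref{eq:D} and \eqref{eq:pos}. Altogether, \eqref{eq:psidot} yields $\ddot\psi\le CJ_0-cJ$.

The weight $\lambda_h$ exceeds any prescribed constant when $h$ and $d$ are small enough. Hence $\ddot\psi\le C-cJ$ with new constants. The two electrodes adjacent to the short gap alone contribute at least $c|\log h|$ to $J$, which proves the estimate. The slide is admissible for both signs of $t$, and the last claim follows.
\end{proof}

\begin{theorem}
\label{thm:local}
Assume {\rm (P1)}. The number of gaps in a local minimizer of $\psi$ is $o(M)$, uniformly as $M\to\infty$. In particular, equidistant electrodes do not form a local minimizer for large $M$.
\end{theorem}

\begin{proof}
Fix $\eta>0$. At most $\eta L/h$ gaps are longer than $h/\eta$, and at most $2\eta/h+2$ gaps fail to be $\eta$-remote. By Proposition~\ref{prop:slide}, there is at most one other gap when $M$ is large. Since $\eta$ is arbitrary, the claim follows.
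\end{proof}

\subsection{Global minimizers}
We first show that the feeding electrode lies well inside a block.

\begin{lemma}
\label{lem:feed}
There is $\eta>0$ such that, for large $M$, all gaps of a minimizer are $\eta$-remote and longer than $h$.
\end{lemma}

\begin{proof}
It suffices to prove remoteness. Indeed, a gap of length at most $h$ cannot be the only gap, so it is then excluded by Proposition~\ref{prop:slide} (we may take $\eta\le1$). We may thus assume that $\vartheta=1$.

Suppose that a gap contains a cell centered at $y$, and put $\lambda_*=\lambda_h(y,x_1)$. Some center is $\ell/4$-remote; relocate it to $y$. In the double sum in \eqref{eq:center}, the new row $x=y$ contributes $M^{-1}k(y,x_1)^{\otimes2}+O(h\lambda_*)$. The new column, the removed row and column, and the centering term are $O(h)$. With Lemma~\ref{lem:F0}, this gives
\[
F'-F=\frac{\tau_M\lambda_*^2}{\pi^2M}\,\phi(y)^{\otimes2}+O(h\lambda_*).
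\]
Minimality and \eqref{eq:taylor} imply $0\le-ch\lambda_*^2+Ch\lambda_*+Ch^2\lambda_*^4$. Since $\lambda_*\le C|\log h|$, it follows that $\lambda_*\le C$. Hence there is $\eta_0>0$ such that all gaps within distance $2\eta_0$ of $x_1$ are shorter than $h$. We decrease $\eta_0$ so that \eqref{eq:attract} applies to $(x,y)=(x_m,x_1)$ and $a=D_{m1}$ whenever $h\le|x_m-x_1|\le\eta_0$, in every configuration.

Suppose now that $x_1+r$ lies in a gap, with $0<r<\eta_0/2$; the other side of $x_1$ is treated symmetrically. Slide the set $\Bcal=\{m:\ r<x_m-x_1<\eta_0\}$. For small $t<0$ the configuration is admissible, and the cells of $\Bcal$ are separated from the others. We estimate $T(\dot G)$ at such a configuration.

The moving electrodes are separated from the fixed ones by two points of $\T$, so $\|A_1\|_{L^{3/2}(\T^2)}\le C$. As $|\dot G_{mn}|^{3/2}\le C\iint A_1(x,y)^{3/2}w_m(x)w_n(y)$, H\"older's inequality shows that the first term of \eqref{eq:T} is $O(1)$. In the second term, the errors from Lemma~\ref{lem:slide} amount to at most
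\[
C|\log h|\big(h|\log h|\,\|w_1\|_{L^3}+\|r_1\|_{L^3}\big)\le Ch^{1/3}|\log h|^2 .
\]
Furthermore, $(\delta_m,\dot K\delta_1)$ equals $\partial_xk(x_m,x_1)$ for $m\in\Bcal$ and vanishes otherwise. Consecutive centers in $\Bcal$ are less than $2h$ apart, and thus \eqref{eq:attract} gives
\[
\dot\psi\ge\frac cM\sum_{m\in\Bcal}\frac1{x_m-x_1}-C\ge c\log\frac{\eta_0}{r+2h}-C
\]
for all small $t<0$. If the right-hand side were positive, $\psi$ would be smaller at these configurations than at $t=0$. Hence $r+2h\ge c$, which completes the proof.
\end{proof}

Fix a minimizer $X$. Let $S$ correspond to $X$, and let $a$ be given by \eqref{eq:a} for the uniform measure on $X$. For a finite set $X'\subset\T$, put
\[
W(X')=\sum_{x,y\in X'}|a(x,y)|_S^2 .
\]
If $e$ is an endpoint of a block, let $p$ be the center of the cell that ends at $e$, and let $p^+$ be the mirror image of $p$ in $e$. By Lemma~\ref{lem:feed}, the cell of $p^+$ lies in a gap. Consider the second difference
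\[
\Delta(e)=W(X\cup\{p^+\})+W(X\setminus\{p\})-2W(X).
\]
The next lemma shows that it controls how far $\chi$ is from a single step at $e$, on all scales at once.

\begin{lemma}
\label{lem:end}
There is $c_1>0$ such that every right endpoint $e$ of a block satisfies
\[
\Delta(e)\ge c\int_h^{c_1}\big(\chi(e+s)+1-\chi(e-s)\big)\frac{{\rm d}s}{s}-C .
\]
For a left endpoint the same holds with $e+s$ and $e-s$ interchanged.
\end{lemma}

\begin{proof}
By symmetry we consider a right endpoint, so that $p=e-h/2$ and $p^+=p+h$. The function $b$ is a moving average of $K(M^{-1}\sum\delta_m)$ and is thus bounded in $H^1(\T;\Hcal)$ by Lemma~\ref{lem:kernel}. So is $\beta$ if $\vartheta=0$. If $\vartheta=1$, then $\beta$ and its derivative are bounded on the arc $V=\{|y-p|\le\eta/2\}$. In particular, \eqref{eq:k1} gives $a(p^+,p^+)-a(p,p)=O(h^{1/2})$. It follows that $\Delta(e)=\Delta_1+\Delta_2+O(1)$, where
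\[
\Delta_1=\sum_{y\in X}|a(p^+,y)|_S^2-\sum_{y\in X\setminus\{p\}}|a(p,y)|_S^2
\]
and $\Delta_2$ is the same expression with the arguments of $a$ reversed.

Let $\beta_*=\beta(p^+)-\beta(p)=O(h^{1/2})$. Replacing $\beta(p^+)$ by $\beta(p)$ changes $\Delta_1$ by
\[
2\Big\langle S\beta_*,\sum_{y\in X}a(p^+,y)\Big\rangle+M|\beta_*|_S^2=O(1).
\]
Indeed, the sum vanishes if $\vartheta=0$, whereas for $\vartheta=1$ it is $O(M)$ and $\beta_*=O(h)$. Likewise, replacing $b(p^+)$ by $b(p)$ changes $\Delta_2$ by $O(1)$, because $a(\mu,p^+)=0$. Up to $O(1)$, both $\Delta_1$ and $\Delta_2$ therefore have the form
\begin{equation}
\label{eq:form}
\sum_{y\in X}|k(p^+,y)-\gamma(y)|_S^2-\sum_{y\in X\setminus\{p\}}g(y),\qquad g(y)=|k(p,y)-\gamma(y)|_S^2,
\end{equation}
where $\|\gamma\|_{H^1(V)}+M^{-1}\sum_{y\in X}|\gamma(y)|\le C$.

By \eqref{eq:attract}, we can fix $c_1\in(0,\eta/6)$ so that, almost everywhere,
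\begin{equation}
\label{eq:gprime}
-{\rm sgn}(y-p)\,g'(y)\ge\frac c{|y-p|}-C\lambda_h(p,y)|\gamma'(y)|,\qquad h\le|y-p|\le3c_1 .
\end{equation}
The last term has a bounded integral. Let $X_0$ be the set of centers within distance $2c_1$ of $p$. A center $y\notin X_0$ contributes $O(h(1+|\gamma(y)|))$ to \eqref{eq:form}, so these centers contribute $O(1)$ in total. For $y\in X_0$, the second estimate of \eqref{eq:k1} gives
\[
|k(p^+,y)-\gamma(y)|_S^2=g(y-h)+O\Big(\int_{y-h}^y\lambda_h(p,\cdot)\big(\lambda_h(p,\cdot)+|\gamma'|\big)\Big).
\]
These errors also sum to $O(1)$, since the intervals are disjoint.

Let $p=y_0>y_1>\dots>y_n$ be the centers of $X_0$ that are not to the right of $p$, and put $y_{n+1}=p-3c_1$. As $g(y_{n+1})\ge0$, the expression \eqref{eq:form} is at least
\[
\sum_{y\in X_0,\ y>p}\ \int_{y-h}^y(-g')\ +\ \sum_{i=0}^n\int_{y_{i+1}}^{y_i-h}g'\ -\ C .
\]
The intervals of integration are disjoint and lie in the range of \eqref{eq:gprime}, because the gap at $e$ is longer than $h$. For almost every $s\in(h,c_1)$, the point $p+s$ belongs to an interval of the first sum if $\chi(e+s)=1$, and $p-s$ belongs to one of the second sum if $\chi(e-s)=0$. The claim now follows from \eqref{eq:gprime}.
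\end{proof}

\begin{theorem}
\label{thm:main}
Assume {\rm (P1)} and \eqref{eq:tau}. For either criterion and either set of current patterns, there are $c_*>0$ and $M_0$ with the following property. If $M\ge M_0$, then every block and every gap of every minimizer of $\psi$ has length at least $c_*$. In particular, a minimizer has at most $L/(2c_*)$ blocks.
\end{theorem}

\begin{proof}
Consider a relocation between $\eta/2$-remote points. The last two terms of \eqref{eq:center} are then $O(h^2)$, and Lemma~\ref{lem:F0} gives
\[
F'-F=\frac{\tau_M}{M^2}\Big(\sum_{x,y\in X'}a(x,y)^{\otimes2}-\sum_{x,y\in X}a(x,y)^{\otimes2}\Big)+O(h^2).
\]
Only one row and one column change, so $\|F'-F\|\le Ch$. Minimality and \eqref{eq:taylor} thus imply
\begin{equation}
\label{eq:W}
W(X')\le W(X)+C .
\end{equation}

For each endpoint $e$ there is another endpoint $\tilde e$ at distance at least $\min\{\ell,L-\ell\}/3$. Otherwise $\chi$ would be constant outside an arc too short to be compatible with $\int\chi=\ell$. Let $p,p^+$ and $\tilde p,\tilde p^+$ be the corresponding points. Add the inequalities \eqref{eq:W} for the relocations $\tilde p\to p^+$ and $p\to\tilde p^+$. The values of $a$ that couple the two ends are bounded, and hence
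\[
\Delta(e)+\Delta(\tilde e)\le C .
\]
Lemma~\ref{lem:end} gives $\Delta(\tilde e)\ge-C$. Consequently, $\Delta(e)\le C$ for every endpoint.

Now let $e$ be any right endpoint and $e'$ any left endpoint. By Lemma~\ref{lem:end},
\[
\int_h^{c_1}\chi(e+s)\frac{{\rm d}s}s\le C,\qquad\int_h^{c_1}\big(1-\chi(e'+s)\big)\frac{{\rm d}s}s\le C .
\]
Suppose that $r=|e-e'|<c_1/4$. If $2r+h\le y-e\le c_1-r$, then $h\le y-e'\le c_1$ and $y-e'\le\frac32(y-e)$. Integrating over these $y$, we obtain
\[
\log\frac{c_1-r}{2r+h}\le\int\frac{\chi(y)}{y-e}\dd y+\frac32\int\frac{1-\chi(y)}{y-e'}\dd y\le C .
\]
Thus $r\ge c_*$ for large $M$. Every block and every gap is bounded by a right and a left endpoint, which completes the proof.
\end{proof}

For $\omega=1$, the theorem shows in particular that the infimum of $\psi$ over well separated electrodes is not attained when $M\ge M_0$ is large.

\section{Limit densities and the penalty term}
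\label{sec:limit}
The attraction in Section~\ref{sec:cluster} stems from the singularity of $K$. Under (P2) the kernel is smooth, yet the electrodes still cluster. To show this we pass to the limit. Equip
\[
\Rcal=\Big\{\rho\in L^\infty(\T):\ 0\le\rho\le1,\ \int\rho=\ell\Big\}
\]
with the weak$^*$ topology, in which it is compact and metrizable. Define
\[
\psi_\infty(\rho,x_1)=\Psi\big(\tau\Fcal_K(\mu,x_1)\big),\qquad{\rm d}\mu=\ell^{-1}\rho\dd x .
\]
In this section $a$, $b$ and $\beta$ are formed with $K$ in place of $k$. The formulas \eqref{eq:pos} and \eqref{eq:center} remain valid.

\begin{lemma}
\label{lem:limit}
The function $\psi_\infty$ is continuous on $\Rcal\times\T$. If $(\chi_X,x_1)$ converges along a sequence of configurations with $M\to\infty$, then $\psi(X)$ converges to the value of $\psi_\infty$ at the limit. Every $(\rho,x_1)$ is the limit of configurations whose centers are at least $h/\|\rho\|_{L^\infty}$ apart. In particular, $\min\psi\to\min\psi_\infty$.
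\end{lemma}

\begin{proof}
The operator $\Fcal_k(\mu,x_1)$ is a bounded quadratic function of $k$ with respect to the seminorm $\sup_y\|k(\cdot,y)\|_{L^2(\mu)}$. Multiply $k$ and $K$ by a continuous cutoff that vanishes for $d\le r$ and equals one for $d\ge2r$. For the discrete and the continuous measures, respectively, this changes the kernels by $O((r+h)^{1/2}|\log(r+h)|)$ in that seminorm. After the cutoff, $k$ converges uniformly to the continuous kernel $K$. The measures converge weakly, so the first two claims follow by letting $r\to0$. For the third, choose $x_m$ so that $\int_{x_1}^{x_m}\rho=(m-1)h$.
\end{proof}

\begin{theorem}
\label{thm:limit}
Let $(\rho,x_1)$ minimize $\psi_\infty$. Under {\rm (P1)}, $\rho$ is an indicator function. Under {\rm (P2)}, it is the indicator function of a finite union of arcs.
\end{theorem}

\begin{proof}
Let $\Ncal$ be the space of real measures on $\T$ with bounded density and zero total mass. Let $\Ccal\subset\Ncal$ be the convex cone generated by the measures $(\rho'-\rho)\dd x$, $\rho'\in\Rcal$. Put
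\begin{gather*}
\Theta(x)=\int\big(a(x,y)^{\otimes2}+a(y,x)^{\otimes2}\big)\dd\mu(y),\qquad\Lcal(\nu)=\int\tr(S\Theta)\dd\nu,\\
\Qcal(\nu)=\iint|a|_S^2\dd\nu\dd\nu-C_0\Big\|\int\Theta\dd\nu\Big\|^2-C_0\int|a(\nu,y)|^2\dd\mu(y).
\end{gather*}
For a suitable $C_0$ independent of $\nu$, the formulas \eqref{eq:taylor} and \eqref{eq:center} show that replacing $\mu$ by $\mu+t\nu$ increases $\psi_\infty$ by at most $-\tau t\Lcal(\nu)-\tau t^2\Qcal(\nu)+O(t^3)$. Therefore,
\begin{equation}
\label{eq:second}
\Lcal(\nu)\le0\ \text{ for all }\nu\in\Ccal,\qquad\text{and}\qquad\Qcal(\nu)\le0\ \text{ if }\nu\in\Ccal\text{ and }\Lcal(\nu)=0 .
\end{equation}

Assume (P1). If $\rho$ is not an indicator function, some set $\{\eta<\rho<1-\eta\}$ has positive measure. Choose two of its density points, different from each other and from $x_1$. Let $\nu_1$ and $\nu_2$ be the normalized arc length measures on the parts of this set within distance $r$ of the two points, and put $\nu=\nu_1-\nu_2$. Then $\pm\nu\in\Ccal$, so $\Qcal(\nu)\le0$. However, $\iint|a|_S^2\dd\nu_i\dd\nu_i\ge c|\log r|^2$ for small $r$ by \eqref{eq:Ka} and \eqref{eq:pos}, while all other terms of $\Qcal(\nu)$ stay bounded as $r\to0$. This is a contradiction.

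Assume now (P2). We transfer $\phi$ to $\Omega''=\Phi(\Omega')$ and parametrize $\T$ by the angle $\theta$ on the unit circle. The kernel $a$ extends holomorphically to a strip in both angles. Hence $\Lcal$ and $\Qcal$ are continuous on $\Ncal$ in the norm
\[
\Big(\sum_{j\ne0}{\rm e}^{-\varsigma|j|}\,|\hat\nu(j)|^2\Big)^{1/2},
\]
where $\hat\nu(j)$ are the Fourier coefficients and $\varsigma>0$ is small. If $\Ccal$ is not dense in this norm, the Hahn--Banach theorem provides a nonconstant function $g$, real analytic in $\theta$, such that $\rho$ maximizes $\int g\rho'\dd x$ over $\rho'\in\Rcal$. The level sets of $g$ are finite. Thus $\rho$ is the indicator function of a superlevel set of $g$, which is a finite union of arcs.

If $\Ccal$ is dense, then \eqref{eq:second} gives first $\Lcal=0$ and then $\Qcal\le0$ on all of $\Ncal$. We finish the proof by showing that this is impossible. Let ${\rm d}\nu_j={\rm e}^{{\rm i}(j+1)\theta}\dd\theta/(2\pi)$ for $j\ge1$, and put $m_j=\int_{\Omega''}|\zeta|^{2j}\dd\zeta$. We have
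\[
K(\theta,\theta')=\int_{\Omega''}\phi\;n_\theta\cdot n_{\theta'}\dd\zeta,\qquad n_\theta(\zeta)=\frac1\pi\big({\rm Re}\,\kappa_\zeta,\,{\rm Im}\,\kappa_\zeta\big)^{\rm T},\qquad\kappa_\zeta=\frac1{{\rm e}^{{\rm i}\theta}-\zeta}.
\]
Expanding in geometric series gives
\[
\int\kappa_\zeta\dd\nu_j=\zeta^j,\qquad\int\kappa_\zeta\kappa_{\zeta'}\dd\nu_j=\frac{\zeta^j-\zeta'^j}{\zeta-\zeta'},\qquad\int\kappa_\zeta\overline{\kappa_{\zeta'}}\dd\nu_j=\frac{\zeta^{j+1}}{1-\zeta\overline{\zeta'}},
\]
whereas the integrals of $\overline{\kappa_\zeta}$ and $\overline{\kappa_\zeta\kappa_{\zeta'}}$ vanish. Thus $|\int n_\theta(\zeta)\dd\nu_j|\le C|\zeta|^j$, and the Frobenius norm of $P_j(\zeta,\zeta')=\int n_\theta(\zeta)n_\theta(\zeta')^{\rm T}\dd\nu_j$ satisfies
\begin{equation}
\label{eq:Pj}
c\,\frac{|\zeta^j-\zeta'^j|}{|\zeta-\zeta'|}\le|P_j(\zeta,\zeta')|\le C\,\frac{|\zeta|^j+|\zeta'|^j}{|\zeta-\zeta'|}.
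\end{equation}

Each of the functions $b$, $\beta$, $a(\cdot,y)$ and $a(y,\cdot)$ has the form $u(\theta)=u_0+\int_{\Omega''}u_1\cdot n_\theta\dd\zeta$, with $u_0\in\Hcal$ and $u_1:\Omega''\to\Hcal^2$ uniformly bounded. Since $\int_{\Omega''}|\zeta-\zeta'|^{-1}\dd\zeta'\le C$, both $\int u\dd\nu_j$ and $\int u^{\otimes2}\dd\nu_j$ are $O(m_j^{1/2})$. The two negative terms of $\Qcal$ are therefore $O(m_j)$ at ${\rm Re}\,\nu_j$ and ${\rm Im}\,\nu_j$.

Next, expand $|a|_S^2=|K-\beta-b|_S^2$ and integrate against $\nu_j\otimes\overline{\nu}_j$. The terms $|\beta|_S^2$ and $|b|_S^2$ give zero, and the product of $\beta$ and $b$ gives $O(m_j)$. The function $K(\cdot,\overline\nu_j)$ has the above form with $u_0=0$ and $|u_1|\le C|\zeta|^j$. By \eqref{eq:Pj}, the product of $K$ and $\beta$ thus gives $O(m_j)$, and so does that of $K$ and $b$. Consequently,
\begin{align*}
\Qcal({\rm Re}\,\nu_j)+\Qcal({\rm Im}\,\nu_j)&=\iint_{\Omega''\times\Omega''}\langle S\phi(\zeta),\phi(\zeta')\rangle\,|P_j|^2\dd\zeta\dd\zeta'+O(m_j)\\
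&\ge c\iint_{\Omega''\times\Omega''}\frac{|\zeta^j-\zeta'^j|^2}{|\zeta-\zeta'|^2}\dd\zeta\dd\zeta'-Cm_j .
\end{align*}
Here we used that $\langle S\phi(\zeta),\phi(\zeta')\rangle\ge c$ near the diagonal, by \eqref{eq:pos} and continuity, and that the rest of either integral is $O(m_j)$.

Fix $r>0$. For large $j$, we have $|\zeta^j-\zeta'^j|\ge|\zeta|^j/2$ whenever the moduli of $\zeta$ and $\zeta'$ differ by more than $r$. The last double integral is then at least
\[
\frac{m_j}4\,\min_{\zeta\in\overline{\Omega''}}\ \int_{\{\zeta'\in\Omega''\,:\ ||\zeta'|-|\zeta||>r\}}\frac{{\rm d}\zeta'}{|\zeta-\zeta'|^2}.
\]
The inner integral is continuous in $\zeta$. As $r\to0$, it increases to infinity at every $\zeta\in\overline{\Omega''}$ by the cone property, and hence uniformly by Dini's theorem. Choosing $r$ small and then $j$ large gives $\Qcal({\rm Re}\,\nu_j)+\Qcal({\rm Im}\,\nu_j)>0$, as required.
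\end{proof}

We return to the penalty \eqref{eq:penalty}, with $g_m$ the length of the arc between consecutive cells and $\alpha=\alpha_M\ge0$. For $\alpha=0$ the term is omitted.

\begin{corollary}
\label{cor:penalty}
Assume {\rm (P1)} or {\rm (P2)}.
\begin{itemize}
\item[\rm (a)] If $\chi_{X_M}$ converges weakly$^*$ to a function that is not an indicator function, then $\liminf\,(\psi(X_M)-\min\psi)>0$.
\item[\rm (b)] Let $X_M$ minimize the sum of $\psi$ and \eqref{eq:penalty}. If $\alpha M^2\to0$, then every subsequence of $\chi_{X_M}$ has a further subsequence that converges in $L^1(\T)$ to one of the indicator functions of Theorem~\ref{thm:limit}.
\item[\rm (c)] If instead $\alpha M^2\to\infty$, then $\sum_m|g_m-\bar g|\to0$, where $\bar g=(L-\ell)/M$. The electrodes are thus asymptotically equidistant, and {\rm (a)} applies.
\end{itemize}
\end{corollary}

\begin{proof}
Part (a) follows from Lemma~\ref{lem:limit}, Theorem~\ref{thm:limit} and compactness.

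The densities with $\|\rho\|_{L^\infty}<1$ are dense in $\Rcal$. For each of them, the configurations of Lemma~\ref{lem:limit} have penalty $O(\alpha M^2)$. In case (b), every limit point of the penalized minimizers therefore minimizes $\psi_\infty$. Weak$^*$ convergence in $\Rcal$ to an indicator function implies convergence in $L^1$.

For (c), compare $X_M$ with an equidistant configuration. Since $\psi$ is uniformly bounded,
\[
\sum_m\frac{(g_m-\bar g)^2}{g_m\bar g^2}=\sum_m\frac1{g_m}-\frac M{\bar g}\le\frac C\alpha .
\]
The Schwarz inequality and $\sum g_m=L-\ell$ give $\sum|g_m-\bar g|\le C(\alpha M^2)^{-1/2}$.
\end{proof}

\section{Conclusions}
\label{sec:conc}
When a fixed electrode length is divided among many electrodes, the A- and D-optimality criteria for the linearized CEM gather the electrodes into a bounded number of solid strips. For priors satisfying (P1) this holds exactly for all large $M$; for priors satisfying (P2) we have shown that every limit consists of finitely many strips. The effect does not require any asymmetry of the domain or the prior. Spreading the electrodes, whether evenly or according to any other density that takes intermediate values, costs an amount that does not vanish as $M\to\infty$. The penalty \eqref{eq:penalty} decides between the two outcomes, with the transition at $\alpha\sim M^{-2}$.

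The results are asymptotic. We have not computed $M_0$ or $c_*$, and the constants in the proofs deteriorate quickly as the noise level decreases. The theorems therefore do not contradict the experiments with four and twelve electrodes in \cite{HSS14}, and they say nothing about the limit of vanishing noise. Priors with a jump reaching the boundary, as in Case~2 of \cite{HSS14}, are not covered. The dependence of the number of blocks on the noise level and the three-dimensional problem remain open.

\end{document}
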